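# Does the Termination Veto Need Noise? A Short Proof of the Regret Separation in Option-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy interruption keeps an option running while its estimated value beats that of the proposed replacement. Liu and Jing (2026) proved that, under two-level UCB, this rule can suffer linear regret where terminating at every step suffers logarithmic regret. We give a simpler proof of their whole separation theorem, with better constants. First, the counterexample needs no randomness. With the four constant rewards $1,0,\frac12,\frac12$, greedy interruption leaves the best option at step eight and never returns. The same instance settles the episodic case. Second, the upper bounds need no imported regret theorem. The logarithmic bound is a comparison of two indices, and the bound over all stochastic instances uses Hoeffding's inequality once. Third, the same argument places the worst-case regret of greedy interruption between $T-4$ and $T$.

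## 1 Introduction

Option-critic learns from the return when an option should stop (Bacon et al., 2017). Liu and Jing (2026) model the resulting rule as greedy interruption and compare it with the rule $\beta\equiv1$, which stops every option after one step. Their main theoretical result, Theorem 2 of their paper, separates the two rules when the selector is optimistic and the termination test reads raw values.

Their proof builds two stochastic instances, one continuing and one episodic. In each, an event of probability $1/16$ makes the best option look worthless. Because the instances are noisy, the upper bounds on them rest on the finite-time analysis of UCB1 (Auer et al., 2002), which is quoted. The worst-case upper bound comes from the same analysis, by splitting the gaps at an optimised threshold.

This paper removes the noise, and with it most of the argument.

**The lower level's own exploration triggers the veto.** The test values an option by the action that the option is about to play. When the best option is about to retry its bad action, it looks bad and loses control. Its counts then freeze, so it remains about to retry that action for ever. The only numerical fact needed is $7<e^2<8$.

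**The upper bounds can be proved directly.** With constant rewards, sample means are exact and the logarithmic bound takes three lines. For arbitrary rewards, we give away the first $\sqrt T$ steps. After that all bonuses are within a factor $\sqrt2$ of a radius that does not depend on the step, so one concentration event suffices.

**The simpler proof gives stronger bounds.** Table 1 compares the conclusions. Hoeffding's inequality is the only outside result we use.

**Table 1: Every part of the separation is recovered.** Here $C_0=1+\pi^2/3$, and $M$ counts option–action pairs.

| Regret | Liu and Jing (2026) | This paper |
|---|---|---|
| Greedy interruption, one instance | $\ge (T-2)/64$ | $\ge (T-3)/2$ |
| $\beta\equiv1$, that instance | $\le 64\ln T+C_0/2$ | $\le 10\ln T+2$ |
| Greedy interruption, worst case | $\Theta(T)$ | in $[T-4,\,T]$ |
| $\beta\equiv1$, worst case | $\le 4\sqrt{2MT\ln T}+C_0M$ | $\le 4\sqrt{MT\ln T}+3M$ |
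| Greedy interruption, two-step MDP | $\Omega(T)$, slope $1/64$ | $\Omega(T)$, slope $1/4$ |

## 2 Setup

The model and both algorithms are those of Liu and Jing (2026, Appendices C.1, C.2 and C.4).

**The bandit.** There is one state and a finite set of options, each with finitely many actions. A *leaf* is an option–action pair $i=(o,a)$, and there are $M$ leaves. Each pull of leaf $i$ draws an independent reward from a fixed distribution on $[0,1]$ with mean $\mu_i$. Write $\mu^\star=\max_i\mu_i$ and $\Delta_i=\mu^\star-\mu_i$. Let $N_i(t)$ and $\widehat\mu_i(t)$ be the count and sample mean of leaf $i$ after $t$ steps. The regret is
$$\mathcal R_T=\mathbb E\sum_i\Delta_iN_i(T)\le T.$$

**Two-level UCB.** The first $M$ steps pull each leaf once, with no termination test. At a step $t>M$, leaf $i$ has index
$$b_i(t)=\widehat\mu_i(t-1)+\sqrt{\frac{2\ln t}{N_i(t-1)}}.$$
Each option *nominates* its leaf of largest index. The selector proposes the option $J_t$ whose nominee has the largest index. Whichever option $O_t$ then runs pulls its nominee. Our results hold for every initialisation order and every tie-breaking rule.

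**The two termination rules.** Under $\beta\equiv1$ we have $O_t=J_t$, so the pulled leaf has the largest index among all leaves.

Under greedy interruption, written gi, the *raw value* $q_o(t)$ of an option is the sample mean of its nominee. With current option $C_t=O_{t-1}$, the test compares $Q=q_{C_t}(t)$ with $V=q_{J_t}(t)$ and terminates unless $Q>V$:
$$O_t=\begin{cases}C_t,& q_{C_t}(t)>q_{J_t}(t),\\ J_t,&\text{otherwise.}\end{cases}\tag{1}$$
So, of the current and the proposed option, the one with the larger raw value runs.

## 3 Four constant rewards separate the two rules

For $0<y<1$, let $\mathcal I_y$ be the instance with two options and the following deterministic rewards.

| | action 1 | action 2 |
|---|---|---|
| option $G$ | $1$ | $0$ |
| option $B$ | $y$ | $y$ |

**Theorem 1 (Worst-case separation).**

**(a)** *On $\mathcal I_{1/2}$, for every $T\ge4$,*
$$\mathcal R_T^{\mathrm{gi}}\ge\frac{T-3}{2},\qquad \mathcal R_T^{\beta\equiv1}\le10\ln T+2.$$

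**(b)** *For every $T\ge4$, the supremum of $\mathcal R_T^{\mathrm{gi}}$ over instances lies in $[T-4,T]$. On every instance with $M$ leaves, and for every $T\ge2$,*
$$\mathcal R_T^{\beta\equiv1}\le4\sqrt{MT\ln T}+3M.$$

**(c)** *There is a deterministic two-step tabular MDP, with the option reselected in every episode, on which the regret after $N\ge4$ episodes and $T=2N$ steps satisfies*
$$\operatorname{Reg}_N^{\mathrm{gi}}\ge\frac{T-6}{4},\qquad \operatorname{Reg}_N^{\beta\equiv1}\le10\ln N+2.$$

Theorem 1 implies each clause of Liu and Jing's Theorem 2. Part (a) gives their two explicit inequalities, since $(T-3)/2\ge(T-2)/64$ for $T\ge4$ and $2<\frac12(1+\pi^2/3)$. Part (b) gives $\Theta(T)$ against $O(\sqrt{MT\ln T})$: if $M\le T$ then $M\le\sqrt{MT}$, and otherwise $\mathcal R_T\le T\le\sqrt{MT}$. Part (c) gives the episodic $\Omega(T)$ bound. Appendix A contains the complete proof.

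## 4 Related work

**Interruption and its regret.** Sutton et al. (1999) show that interruption cannot hurt when it uses the exact values of a fixed policy. The online separation and its model are due to Liu and Jing (2026), whose proof is the only earlier one we know. We reuse two of their ideas: that $\beta\equiv1$ maximises the index over all leaves, and that a forced first step can restore the bad option in every episode. Their Appendix C.6 also uses a deterministic instance, for the opposite purpose of showing that greedy interruption can win.

**Greedy failure and starvation.** Liu and Jing's lower bound resembles the classical failure of the greedy bandit algorithm after an unlucky first sample; see Banihashem et al. (2023) and Slivkins et al. (2025). Our instance is closer to a difficulty familiar from combining bandit algorithms, where a master can starve a base learner that looks poor while it explores (Agarwal et al., 2017).

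**Analyses of UCB.** The index and its logarithmic regret bound are due to Auer et al. (2002). Our logarithmic bound on $\mathcal I_{1/2}$ is the noise-free case of their index comparison. The $\sqrt{MT\ln T}$ rate is classical, and we prove it by the textbook method of a clean event and a last pull (Slivkins, 2019, Section 1.3.3). Discarding $\sqrt T$ steps adapts that method to a bonus containing $\ln t$ in place of $\ln T$.

## 5 Discussion

Liu and Jing explain their counterexample as an estimation error that blocks the samples needed to correct it. On $\mathcal I_y$ every leaf estimate is exact after initialisation, and the rule still fails. It is enough that the lower level chooses an action for its bonus while the test judges that action without the bonus.

**Limitations.** Our instance uses the model's definition of an option's raw value as the sample mean of its nominee. A different test, reading the option's largest sample mean, would escape $\mathcal I_y$, although Liu and Jing's stochastic instance would still trap it. We do not revisit their experiments or their separate UCBVI guarantee.

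**Future work.** In Appendix A.1, the lower level's pending exploratory pull is never executed. It would be useful to know which rules regain sublinear regret once such pulls are exempt from the test.

## Appendix A Proof of Theorem 1

### A.1 The deterministic instance

On $\mathcal I_y$ all sample means are exact, so $q_B=y$ throughout. If the two leaves of $G$ have counts $(n,1)$ before step $t$, then
$$b_{G,2}(t)-b_{G,1}(t)=\Bigl(1-\frac1{\sqrt n}\Bigr)\sqrt{2\ln t}-1.$$
Since $7<e^2<8$, it follows that
$$\begin{aligned}
n\le4,\ t\le7&\quad\Longrightarrow\quad G\text{ nominates }(G,1)\text{ and }q_G=1>q_B,\\
n=4,\ t\ge8&\quad\Longrightarrow\quad G\text{ nominates }(G,2)\text{ and }q_G=0<q_B.
\end{aligned}\tag{2}$$

**Greedy interruption has linear regret.** At step 5 all bonuses are equal, so $J_5=G$. By (1) and the first line of (2), steps 5, 6 and 7 all pull $(G,1)$.

At step 8 the counts of $G$ are $(4,1)$, so it nominates $(G,2)$. The leaves of $B$ have the same count as $(G,2)$ and a larger reward, so $J_8=B$. As $q_G<q_B$, option $B$ runs. Running $B$ keeps it current and leaves the counts of $G$ at $(4,1)$. By (1) and the second line of (2), $B$ therefore runs at every later step.

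Thus $(G,2)$ is pulled once, $(G,1)$ at most four times, and the leaves of $B$ at least $T-5$ times in total. For $T\ge4$ this gives
$$\mathcal R_T^{\mathrm{gi}}\ge1+(1-y)(T-5).\tag{3}$$
Taking $y=\frac12$ proves the lower bound in (a). Letting $y\downarrow0$, and recalling that $\mathcal R_T\le T$, proves the first claim of (b).

**Always terminating has logarithmic regret.** The index of $(G,1)$ always exceeds $1$. So a leaf with gap $\Delta>0$ and $n\ge1$ earlier pulls is pulled at a step $t\le T$ only if $\sqrt{2\ln T/n}>\Delta$. It is therefore pulled at most $1+2\ln T/\Delta^2$ times, at a total cost of at most $\Delta+2\ln T/\Delta$. Summing over the gaps $1,\frac12,\frac12$ of $\mathcal I_{1/2}$ gives $2+10\ln T$, which completes (a).

**The same instance survives episode resets.** Each episode selects its option afresh in a state $s_0$ where only $B$ is available. Its single action there pays $0$ and leads to $s_1$, where one round of $\mathcal I_{1/2}$ is played and the episode ends. The first four episodes initialise the leaves at $s_1$, and $t$ counts visits to $s_1$. The regret is then that of $N$ rounds of $\mathcal I_{1/2}$, with $C_t=B$ in every round.

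Under gi, whenever $G$ nominates $(G,2)$ we have $q_G<q_B$, so $B$ runs. Hence $(G,2)$ is never pulled after initialisation. A fifth pull of $(G,1)$ would then occur with counts $(4,1)$ at some $t\ge8$, which (2) forbids. The count behind (3) applies again and gives regret at least $(N-3)/2=(T-6)/4$.

The rule $\beta\equiv1$ ignores $C_t$, so (a) bounds its regret by $10\ln N+2$. This proves (c).

### A.2 Always terminating on an arbitrary instance

It remains to prove the second claim of (b). It is trivial for $T\le M$, so let $T>M$. We use the inequality of Hoeffding (1963): the average $\overline X$ of $n$ independent $[0,1]$-valued variables with mean $\mu$ satisfies $\Pr(|\overline X-\mu|>\varepsilon)\le2e^{-2n\varepsilon^2}$.

Draw the first $T$ rewards of every leaf in advance. Let $E$ be the event that, for every leaf $i$ and every $1\le n\le T$, the average of its first $n$ rewards is within $\sqrt{\ln T/n}$ of $\mu_i$. A union bound gives $\Pr(E^c)\le MT\cdot2T^{-2}$, so $E^c$ contributes at most $2M$ to the regret.

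Now work on $E$. Call a step $t\le T$ *late* if $t>\max\{M,\sqrt T\}$. At a late step $\ln T\le2\ln t\le2\ln T$. Every bonus then covers the estimation error, so an optimal leaf has index at least $\mu^\star$. The pulled leaf $i$ has the largest index, and hence
$$\Delta_i\le b_i(t)-\mu_i\le(1+\sqrt2)\sqrt{\frac{\ln T}{N_i(t-1)}}.\tag{4}$$

Let $n_i=N_i(T)-1$ count the pulls of $i$ after initialisation. If the last pull of $i$ is late, (4) at that step gives $n_i\Delta_i\le(1+\sqrt2)\sqrt{n_i\ln T}$. The other leaves make all their post-initialisation pulls by step $\sqrt T$, so their $n_i$ sum to at most $\sqrt T$. Initialisation costs at most $M$, and $\sum_i\sqrt{n_i}\le\sqrt{MT}$ by Cauchy–Schwarz. Adding the contribution of $E^c$,
$$\mathcal R_T^{\beta\equiv1}\le(1+\sqrt2)\sqrt{MT\ln T}+\sqrt T+3M\le4\sqrt{MT\ln T}+3M.$$
The last step uses $\sqrt T\le\frac32\sqrt{MT\ln T}$, which holds because $M\ln T\ge\ln2>\frac49$. $\qquad\blacksquare$
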